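# Economic model predictive control with mode memory: near-optimality and mean square stability of Markovian switching systems without dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained nonlinear systems switched by a finite, irreducible and aperiodic Markov chain with at least two modes. Sopasakis et al. bound the average cost of economic model predictive control (EMPC) by the cost of moving among mode-dependent equilibria. Their mean square stability theorem needs a common equilibrium and strict dissipativity. We keep their well-posedness and controllability assumptions, take the stage cost bounded, and drop these two requirements. For any prediction horizon we construct a time-invariant EMPC law that converges exponentially in mean square to a stationary process. Its average cost meets their bound almost surely. It also comes within any prescribed tolerance of the best cost of policies that start at those equilibria and can always return to them in bounded time. The controller stores $m$ past modes and uses a discontinuous penalty. Under a uniform reachability condition, the loss against all causal policies is $O(1/m)$, and a penalty of size $O(1/m)$ suffices. For a fixed horizon and penalty, the trade-off between loss and settling time has the optimal worst-case order among time-invariant controllers.

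## 1. Introduction

### 1.1 Background and motivation

In deterministic EMPC, a terminal constraint at the best equilibrium keeps the average cost at or below the cost of that equilibrium, and strict dissipativity gives convergence to it (Angeli et al., 2012). Without dissipativity, convergence can be enforced by a penalty, but the gain from non-steady operation is then lost. Periodic operation has its own theory, again based on dissipativity (Müller and Grüne, 2016; Mair et al., 2026). Msaad and McAllister (2026) bound the performance relative to a given guiding policy.

For stochastic systems, Chatterjee and Lygeros (2015) derive stability and average cost bounds from drift conditions. Sopasakis et al. (2016) treat Markovian switching systems by ending each predicted scenario at the equilibrium of the most likely next mode. They prove that the average cost is at most a constant $\ell_\infty$, which does not decrease with the horizon. They also prove mean square (MS) stability when all modes share an optimal equilibrium and strict stochastic dissipativity holds with a quadratic margin.

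The closest later results are due to Schießl and coauthors. Schießl et al. (2024) prove near-optimal performance under turnpike and continuity assumptions. Schießl et al. (2025) use strict stochastic dissipativity to obtain near-optimality and practical stability of an optimal stationary process. Schießl et al. (2026) treat linear systems with risk constraints, using dissipativity and terminal ingredients. The first two papers allow general i.i.d. noise and need no terminal conditions, but their hypotheses force optimal trajectories towards one stationary process. In the MS sense this can fail even for a scalar linear system with a nonconvex quadratic cost (Section 4).

### 1.2 Contributions

We show that random switching makes near-optimality and MS stability compatible without any dissipativity, turnpike or convexity assumption. Our standing hypotheses are Assumptions 1 and 2. They add to those of the performance theorem of Sopasakis et al. only a bounded cost and the presence of at least two modes.

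First, we replace equilibria by steady states that depend on the last $m$ modes. Their cost approaches a benchmark $\ell^\star\le\ell_\infty$ (Theorem 13). Under uniform reachability (Assumption 10), $\ell^\star$ is the optimal average cost over all causal policies and the gap is $O(1/m)$.

Second, we use such a steady state in an EMPC scheme with a fixed charge for being away from it. The closed loop is near-optimal and exponentially MS stable, for every horizon and from every state at which the scheme of Sopasakis et al. is feasible. Under Assumption 10 the charge can be arbitrarily small when $m$ is large. This is our main result, Theorem 14.

Third, we show by an example that the rate $1/m$ for steady states and the order of the trade-off between loss and settling time cannot be improved. The example also shows that the main result fails with a single mode.

Several tools are borrowed. Stationary plans that depend on the past of the noise are classical in convex growth theory (Radner, 1973). Cutting a random sequence into long blocks is the idea of Rokhlin's lemma, and we implement it by the winnowing, or minimizer, rule of Schleimer et al. (2003) and Roberts et al. (2004). The shifted-policy argument follows Amrit et al. (2011) and Sopasakis et al. (2016). The limit process is built by coupling from the past (Propp and Wilson, 1996).

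### 1.3 Notation and mathematical preliminaries

Let $(\theta_k)_{k\in\mathbb Z}$ be a stationary Markov chain on $\mathcal N=\{1,\dots,\nu\}$ with transition matrix $P=(p_{ij})$ and invariant distribution $\pi$. Let $\mathfrak F_k$ be generated by $\theta_j$, $j\le k$. Starting in mode $i$ means conditioning on $\theta_0=i$.

A word or sequence of modes is *admissible* if all its transitions have positive probability. Only admissible sequences are considered, and $\mathcal W_m$ is the set of admissible words of length $m$. We put
$$\eta_t=\max_{i\in\mathcal N,\,A\subseteq\mathcal N}|P^t(i,A)-\pi(A)|,\qquad H=\sum_{t\ge0}\eta_t .$$
For an irreducible aperiodic chain, $\eta_t$ decays geometrically, so $H<\infty$.

Given an initial condition, a *policy* chooses $u_k$ as a function of $\theta_0,\dots,\theta_k$. Each $x_k$ then takes finitely many values, and finite-horizon problems are finite-dimensional.

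## 2. Stochastic Economic Model Predictive Control with Mode Memory

### 2.1 System dynamics

The system and its constraints are
$$x_{k+1}=f(x_k,u_k,\theta_k),\qquad (x_k,u_k)\in Y_{\theta_k}\subset\mathbb R^{n_x}\times\mathbb R^{n_u}, \tag{1}$$
where $x_k$ and $\theta_k$ are known at time $k$. A policy is *feasible* if (1) holds along every admissible sequence. The stage cost is $\ell(x,u,\theta)$, and along a trajectory we write $\ell_k=\ell(x_k,u_k,\theta_k)$.

**Assumption 1 (Well-posedness).** The chain is irreducible and aperiodic, and $\nu\ge2$. For each $i$, the set $Y_i$ is nonempty and compact, $f(\cdot,\cdot,i)$ is continuous, and $\ell(\cdot,\cdot,i)$ is lower semicontinuous with $0\le\ell\le\bar\ell<\infty$ on $Y_i$.

The bound $\bar\ell$ exists whenever $\ell$ is continuous. We write $D$ for the diameter of the projection of $\bigcup_iY_i$ onto the state space.

**Assumption 2 (Controllability).** There are states $b_i$ and inputs $\bar u_{ij}$ such that $(b_i,\bar u_{ij})\in Y_j$ and $f(b_i,\bar u_{ij},j)=b_j$ whenever $p_{ij}>0$.

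The controllability assumption of Sopasakis et al. implies this, with $b_i$ the optimal equilibrium of the most likely successor of $i$. We say that the system is *at base* at time $k$ if $x_k=b_{\theta_{k-1}}$. Their performance bound is the average cost of staying at base,
$$\ell_\infty=\sum_{i,j}\pi_ip_{ij}\,\ell(b_i,\bar u_{ij},j).$$
Their MPC problem with horizon $L$ is
$$V^0_L(x,i)=\min\Big\{\mathbb E\sum_{k=0}^{L-1}\ell_k\ :\ (1),\ (x_0,\theta_0)=(x,i),\ x_L=b_{\theta_{L-1}}\Big\}. \tag{2}$$
We denote its feasibility domain by $X_L^0$. On this domain the minimum exists by compactness and lower semicontinuity.

**Definition 3 (Steady state with memory).** A *steady state with memory* $m\ge1$ is a pair of maps $\xi:\mathcal W_m\to\mathbb R^{n_x}$ and $\upsilon:\mathcal W_{m+1}\to\mathbb R^{n_u}$ such that
$$x_k^r=\xi(\theta_{k-m},\dots,\theta_{k-1}),\qquad u_k^r=\upsilon(\theta_{k-m},\dots,\theta_k)$$
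satisfy (1) along every admissible sequence. Its cost is $J_r=\mathbb E\,\ell(x^r_0,u^r_0,\theta_0)$. It is *$n$-anchored* if, along every admissible sequence, $x^r$ is at base at least once in any $n$ consecutive instants.

Staying at base is a $1$-anchored steady state of cost $\ell_\infty$, for any $m$. In the rest of this section, Assumptions 1 and 2 hold and an $n$-anchored steady state with memory $m$ is fixed.

### 2.2 Model predictive control

The controller keeps a buffer $w_k\in\mathcal W_{m+1}$. The initial buffer is any admissible word ending in $\theta_0$. At each step its first letter is deleted and the new mode is appended, so $w_k=(\theta_{k-m},\dots,\theta_k)$ for $k\ge m$. For $w=(i_0,\dots,i_m)$ we write
$$\xi(w)=\xi(i_0,\dots,i_{m-1}),\quad b(w)=b_{i_{m-1}},\quad \bar u(w)=\bar u_{i_{m-1}i_m},\quad \ell^r(w)=\ell(\xi(w),\upsilon(w),i_m).$$

Let $\sigma:\mathbb R^{n_x}\to[0,\varepsilon]$ be lower semicontinuous with $\sigma(0)=0$, and set
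$$\ell_\sigma(x,u,w)=\ell(x,u,i_m)+\sigma(x-\xi(w)).$$
The choice $\sigma=0$ gives a purely economic cost.

The terminal set is $X^f(w)=\{\xi(w),b(w)\}$. Let $\tau=\min\{k\ge0:\xi(w_k)=b(w_k)\}$, which is at most $n-1$ by anchoring. The terminal cost is $V_f(\xi(w),w)=0$ and
$$V_f(b(w),w)=\mathbb E\Big[\sum_{k=0}^{\tau-1}\big(\ell_\sigma(b(w_k),\bar u(w_k),w_k)-\ell^r(w_k)\big)\ \Big|\ w_0=w\Big]. \tag{3}$$
This is the excess cost of waiting at base until the steady state arrives there. The two definitions agree when $\xi(w)=b(w)$.

For any horizon $N\ge1$, the EMPC problem is
$$\mathbb P(x,w):\quad V_N^\star(x,w)=\min\ \mathbb E\Big[\sum_{k=0}^{N-1}\ell_\sigma(x_k,u_k,w_k)+V_f(x_N,w_N)\Big] \tag{4}$$
over policies satisfying (1), $(x_0,w_0)=(x,w)$ and $x_N\in X^f(w_N)$. It has the same scenario tree as (2) with $L=N$.

Let $X_N$ be its feasibility domain. Minimizers exist on $X_N$, since the feasible set is compact and the objective is lower semicontinuous on it. Fix any one minimizer for each $(x,w)$ and call its first input $\kappa_N(x,w)$. The closed loop is
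$$x_{k+1}=f(x_k,\kappa_N(x_k,w_k),\theta_k). \tag{5}$$

### 2.3 Recursive feasibility

Define the terminal law by $\kappa_f(x,w)=\upsilon(w)$ if $x=\xi(w)$, and $\kappa_f(x,w)=\bar u(w)$ if $x=b(w)\ne\xi(w)$.

**Proposition 4.** If $(x_0,w_0)\in X_N$, then (5) satisfies $(x_k,w_k)\in X_N$ for all $k$. The set $X_N$ contains every pair $(\xi(w),w)$. It also contains every $(x,w)$ such that $(x,i)\in X^0_N$, where $i$ is the last letter of $w$.

*Proof.* By Definition 3 and Assumption 2, $\kappa_f$ respects the constraints and maps $X^f(w_k)$ into $X^f(w_{k+1})$. Hence, for each possible next mode, the tail of an optimal policy followed by $\kappa_f$ is feasible for the next problem. From $\xi(w)$, following the steady state is feasible. Finally, a policy feasible for (2) with $L=N$ ends at $b(w_N)\in X^f(w_N)$. ∎

### 2.4 Performance assessment

Let $h(w)=\mathbb E[\ell^r(w_N)\mid w_0=w]$.

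**Lemma 5.** Along (5), with $u_k=\kappa_N(x_k,w_k)$,
$$\mathbb E[V_N^\star(x_{k+1},w_{k+1})\mid\mathfrak F_k]-V_N^\star(x_k,w_k)\le h(w_k)-\ell_\sigma(x_k,u_k,w_k). \tag{6}$$
Moreover, $-n\bar\ell\le V_N^\star\le(N+n)(\bar\ell+\varepsilon)$ on $X_N$.

*Proof.* Let $x\in X^f(w)$, and let $(x^+,w^+)$ be its successor under $\kappa_f$. Then
$$\ell_\sigma(x,\kappa_f(x,w),w)+\mathbb E[V_f(x^+,w^+)\mid w]-V_f(x,w)=\ell^r(w). \tag{7}$$
For $x=\xi(w)$ this holds because the penalty and both terminal costs vanish. Otherwise $\tau\ge1$, and (7) follows by splitting off the first term of (3).

The shifted policy in the proof of Proposition 4 drops the first stage and appends one step of $\kappa_f$. By (7), its cost averaged over the next mode equals
$$V_N^\star(x_k,w_k)-\ell_\sigma(x_k,u_k,w_k)+h(w_k).$$
This proves (6). The bounds follow from $-n\bar\ell\le V_f\le n(\bar\ell+\varepsilon)$. ∎

**Theorem 6 (Asymptotic performance).** Let $B=(N+2n)(\bar\ell+\varepsilon)+(m+H)\bar\ell$. For every initial condition in $X_N$ and every $T\ge1$, the closed loop satisfies
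$$\mathbb E\sum_{k=0}^{T-1}\big(\ell_k+\sigma(x_k-\xi(w_k))\big)\le TJ_r+B. \tag{8}$$
Furthermore, $\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell_k\le J_r$ almost surely.

*Proof.* Write $V_k=V_N^\star(x_k,w_k)$. Summing (6) gives
$$\sum_{k<T}\ell_\sigma(x_k,u_k,w_k)\le\sum_{k<T}h(w_k)+V_0-V_T+\sum_{k<T}\big(V_{k+1}-\mathbb E[V_{k+1}\mid\mathfrak F_k]\big). \tag{9}$$
The last sum is a martingale with bounded increments, so it is $o(T)$ almost surely. By the ergodic theorem, $\frac1T\sum_{k<T}h(w_k)\to J_r$ almost surely. Since $\sigma\ge0$, the second claim follows.

For (8), take expectations in (9). We have $V_0-V_T\le(N+2n)(\bar\ell+\varepsilon)$ and $\mathbb Eh(w_k)=\mathbb E\ell^r(w_{k+N})$. For $t\ge m$, the law of $w_t$ is determined by that of $\theta_{t-m}$, so $\mathbb E\ell^r(w_t)\le J_r+\bar\ell\eta_{t-m}$. Each of the at most $m$ terms with $t<m$ is at most $\bar\ell$. Summing these estimates gives (8). ∎

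### 2.5 Mean square stability

Without a common equilibrium, the limit of the closed loop has to be a process.

**Definition 7 (Exponential MS stability).** The closed loop is *exponentially MS stable with time constant $T_0$* if there is a stationary process $x_k^s=\zeta(\theta_{k-1},\theta_{k-2},\dots)$, with $\zeta$ measurable, such that:

i. almost surely, $x^s$ solves (5) on $\mathbb Z$ with $w_k=(\theta_{k-m},\dots,\theta_k)$;

ii. for every $(x_0,w_0)\in X_N$ and every $k\ge m$,
$$\mathbb E\|x_k-x_k^s\|^2\le D^2\,2^{-\lfloor(k-m)/T_0\rfloor}.$$

As in Sopasakis et al. (2016), this is a convergence property. No bound proportional to the initial error is claimed.

We now use the lower semicontinuous penalty
$$\sigma(0)=0,\qquad \sigma(e)=\varepsilon>0\quad\text{for }e\ne0. \tag{10}$$
Let $\underline J$ and $C_0\ge0$ be constants such that every closed-loop trajectory starting in $X_N$ satisfies
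$$\mathbb E\sum_{k<T}\ell_k\ge T\underline J-C_0\qquad\text{for all }T. \tag{11}$$
The choice $\underline J=C_0=0$ is always valid.

A small penalty need not hold the closed loop on the steady state. It is enough that each trajectory is there most of the time, because any two trajectories must then meet.

**Lemma 8.** Let (10) and (11) hold with $\varepsilon\ge8(J_r-\underline J)$, and put $T_0=\lceil8(B+C_0)/\varepsilon\rceil$. Two solutions of (5) that start from $(x_0,w_0),(x_0',w_0)\in X_N$ and are driven by the same modes satisfy
$$\mathrm P(x_k\ne x_k')\le2^{-\lfloor k/T_0\rfloor}.$$

*Proof.* Subtracting (11) from (8) gives
$$\varepsilon\sum_{k<T_0}\mathrm P(x_k\ne\xi(w_k))\le T_0(J_r-\underline J)+B+C_0\le\varepsilon T_0/4,$$
and likewise for $x'$. If $x_k\ne x'_k$, then at least one of them differs from $\xi(w_k)$. Therefore
$$\sum_{k<T_0}\mathrm P(x_k\ne x_k')\le T_0/2.$$
The two solutions share their buffer and their feedback law, so once equal they remain equal. Thus $\mathrm P(x_k\ne x_k')$ is nonincreasing, and $\mathrm P(x_{T_0}\ne x'_{T_0})\le1/2$.

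Conditionally on $\mathfrak F_{qT_0}$, Proposition 4 again gives two points of $X_N$ with a common buffer. The Markov property and induction on $q$ complete the proof. ∎

**Theorem 9.** Under the hypotheses of Lemma 8, the closed loop is exponentially MS stable with time constant $T_0$. Almost surely, $x_k=x_k^s$ for all large $k$, and $\frac1T\sum_{k<T}\ell_k$ converges to a constant $J\le J_r$ that does not depend on the initial condition.

*Proof.* Use the buffers $w_k=(\theta_{k-m},\dots,\theta_k)$ for all $k\in\mathbb Z$. Let $(y_k^t)_{k\ge t}$ solve (5) with $y_t^t=\xi(w_t)$. It is well defined by Proposition 4, and $y^t_k$ is a function of $\theta_{t-m},\dots,\theta_{k-1}$. Lemma 8, applied conditionally on $\mathfrak F_t$, yields
$$\mathrm P(y_k^{t-1}\ne y_k^t)\le2^{-\lfloor(k-t)/T_0\rfloor}.$$
These probabilities are summable over $t\le k$. By the Borel–Cantelli lemma, almost surely and for every $k$, the value $y_k^t$ is constant for all sufficiently negative $t$. Call this value $x^s_k$.

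The construction commutes with time shifts, so $x_k^s=\zeta(\theta_{k-1},\theta_{k-2},\dots)$ for a single measurable $\zeta$ with countably many values. Almost surely $(x_k^s,w_k)\in X_N$ and (5) holds, because both are true for every $y^t$.

Now take any closed-loop solution started at time $0$. At time $m$ its buffer equals $(\theta_0,\dots,\theta_m)$. Lemma 8, applied conditionally on $\mathfrak F_m$, gives
$$\mathrm P(x_k\ne x_k^s)\le2^{-\lfloor(k-m)/T_0\rfloor}.$$
The MS estimate follows from $\|x_k-x_k^s\|\le D$, and eventual equality follows from the Borel–Cantelli lemma. By the ergodic theorem, the average cost converges to $J=\mathbb E\,\ell(x_0^s,\kappa_N(x_0^s,w_0),\theta_0)$, where the expectation is under the stationary law. Theorem 6 gives $J\le J_r$. ∎

## 3. Design of Near-Optimal Steady States

It remains to find steady states with small $J_r$. Assumptions 1 and 2 hold throughout this section.

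### 3.1 The optimal average cost

Let $v_L=\max\{V_L^0(b_i,j):p_{ij}>0\}$, so that $0\le v_L\le L\bar\ell$. Concatenating policies gives $v_{L+L'}\le v_L+v_{L'}$. By Fekete's lemma we may define
$$\ell^\star=\lim_{L\to\infty}\frac{v_L}{L}=\inf_L\frac{v_L}{L},\qquad \Delta_n=\max_{1\le L\le n}(v_L-L\ell^\star),$$
and we have $\Delta_n\ge0$ and $\Delta_n/n\to0$.

Let $Z$ be the set of pairs $(x,i)$ that admit a feasible infinite-horizon policy. For $(x,i)\in Z$, let $G_T(x,i)$ be the infimum of $\mathbb E\sum_{k<T}\ell_k$ over such policies. The next assumption is used only where it is named.

**Assumption 10 (Uniform reachability).** There are $K$ and $C$ such that $Z=X^0_K$ and $\sup_ZG_T-\inf_ZG_T\le C$ for all $T$.

The second condition holds with $C=d\bar\ell$ if every pair in $Z$ can be feasibly steered to every other in expected time at most $d$. Indeed, one may travel to the other pair and then copy a policy from there. This is the usual diameter argument (Jaksch et al., 2010).

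**Proposition 11.**

i. Suppose a feasible policy starts at $(b_i,j)$ with $p_{ij}>0$ and keeps $(x_k,\theta_k)$ in $X^0_K$ for some fixed $K$. Then $\liminf_T\frac1T\mathbb E\sum_{k<T}\ell_k\ge\ell^\star$.

ii. Under Assumption 10, every feasible policy from every point of $Z$ satisfies $\mathbb E\sum_{k<T}\ell_k\ge T\ell^\star-C$. Moreover, $\Delta_n\le\Delta:=C+K\bar\ell$ for all $n$.

*Proof.* (i) Let $c_L=\sum_{i,j}\pi_ip_{ij}V_L^0(b_i,j)$. Waiting at base for $t+1$ steps and then solving (2) gives
$$v_{L+t+1}\le(t+1)\bar\ell+c_L+L\bar\ell\eta_t.$$
Divide by $L$, let $L\to\infty$, and then let $t\to\infty$. This gives $\liminf c_L/L\ge\ell^\star$. Each term $V_L^0(b_i,j)$ is at most $v_L$ and has a fixed positive weight in $c_L$, so $V_L^0(b_i,j)/L\to\ell^\star$.

The given policy can be stopped at time $T$ and returned to base in $K$ steps. Hence $V^0_{T+K}(b_i,j)\le\mathbb E\sum_{k<T}\ell_k+K\bar\ell$, which proves (i).

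(ii) Put $g_T=\inf_ZG_T$ and $\bar g_T=\sup_ZG_T$. Splitting a policy shows that $g$ is superadditive, and concatenating policies shows that $\bar g$ is subadditive. Also $g_T\le v_T$, and $Z=X_K^0$ gives $v_{T+K}\le\bar g_T+K\bar\ell$. Thus, for every integer $q\ge1$,
$$qg_T\le v_{qT},\qquad v_{qT+K}\le q\bar g_T+K\bar\ell.$$
Letting $q\to\infty$ gives $g_T\le T\ell^\star\le\bar g_T$. It follows that $g_T\ge T\ell^\star-C$ and $v_{T+K}\le T\ell^\star+C+K\bar\ell$. For $L\le K$ we use $v_L\le K\bar\ell$. ∎

Part (i) applies to staying at base, so $\ell^\star\le\ell_\infty$. It also applies to the controller of Sopasakis et al. started at base, with any horizon.

### 3.2 A clock driven by the modes

Repeating a long solution of (2) is nearly optimal. However, it requires a clock, and the resulting trajectory need not forget the initial phase of that clock. We therefore read the restart times from the modes.

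Let $\beta_r=\max p_{i_0i_1}\cdots p_{i_{r-1}i_r}$, where the maximum is over all words. This sequence is submultiplicative. Some power of $P$ has only positive entries, and since $\nu\ge2$ these entries are all less than one. Hence $\beta_r$ decays geometrically, and
$$r_n=\min\{r\ge1:\beta_r\le n^{-4}\}=O(\log n),\qquad m_n=2n+r_n$$
are well defined.

The rule in the next lemma and its density $2/(n+1)$ are due to Schleimer et al. (2003) and Roberts et al. (2004); see Zheng et al. (2020) for words of logarithmic length. We need a version for Markov chains in which the end of each block is known when the block begins.

**Lemma 12.** For every $n\ge1$ there is a set $M\subseteq\mathbb Z$, depending on the mode sequence and commuting with time shifts, such that:

i. any $n$ consecutive integers contain a point of $M$;

ii. both $a(k)=\max\{s\in M:s\le k\}$ and $a'(k)=\min\{s\in M:s>k\}$ are determined by $\theta_{k-m_n+1},\dots,\theta_k$;

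iii. $\mathrm P(0\in M)\le2/n$.

*Proof.* Let $r=r_n$ and $A_t=(\theta_{t-r+1},\dots,\theta_t)$. Given a total order on $\mathcal W_r$, let $\mu(t)$ be the leftmost $s\in\{t-n+1,\dots,t\}$ at which $A_s$ is smallest. Define
$$M=\{\mu(t)+n:t\in\mathbb Z\}.$$

If $\mu(t+1)<\mu(t)$, both positions would lie in both windows, which contradicts the selection rule. Hence $0\le\mu(t+1)-\mu(t)\le n$. Since $\mu(t)\to\pm\infty$ as $t\to\pm\infty$, (i) follows.

We have $\mu(k-n)+n\le k<\mu(k)+n$. By monotonicity, $a(k)$ and $a'(k)$ can therefore be read from $\mu(k-n),\dots,\mu(k)$. These values depend only on $\theta_{k-2n-r+2},\dots,\theta_k$, which proves (ii).

Each value $s$ of $\mu$ is first taken at exactly one time in $\{s,\dots,s+n-1\}$. By stationarity,
$$\mathrm P(0\in M)=\sum_{j=0}^{n-1}\mathrm P\big(\mu(0)=-j\ne\mu(-1)\big)=\mathrm P\big(\mu(0)\ne\mu(-1)\big).$$

For $s<t$, the event $A_s=A_t$ requires $\theta_j=\theta_{j-(t-s)}$ for $j=t-r+1,\dots,t$. Given $\mathfrak F_{t-r}$, this prescribes these $r$ modes recursively, so the event has probability at most $\beta_r$.

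If $A_{-n},\dots,A_0$ are distinct and $\mu(0)\ne\mu(-1)$, the smallest of these words is $A_{-n}$ or $A_0$. For a uniformly random order, this has probability $2/(n+1)$. The average of $\mathrm P(0\in M)$ over all orders is thus at most
$$\frac2{n+1}+\frac{n(n+1)}{2}\,n^{-4}\le\frac2{n+1}+\frac{2}{n(n+1)}=\frac2n.$$
Some fixed order therefore satisfies (iii). ∎

### 3.3 Computation of the steady state

**Theorem 13 (Near-optimal steady states).** Let Assumptions 1 and 2 hold. For every $n\ge1$ there is an $n$-anchored steady state with memory $m_n=2n+O(\log n)$ and cost
$$J_r\le\min\{\ell_\infty,\ \ell^\star+2\Delta_n/n\}.$$

*Proof.* For each $L\le n$ and each pair $(i,j)$ with $p_{ij}>0$, fix a minimizer of (2) at $(b_i,j)$. Call $[a,a')$ a *block* if $a<a'$ are consecutive points of $M$. On each block, start from $b_{\theta_{a-1}}$ and apply the fixed minimizer for $(b_{\theta_{a-1}},\theta_a)$ with $L=a'-a$. It ends at $b_{\theta_{a'-1}}$, so the pieces join to form a solution $(x^r,u^r)$ of (1). This solution is at base at every point of $M$.

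We have $a(k)-1\ge k-n$. By Lemma 12(ii), $x_k^r$ and $u_k^r$ are therefore functions of $\theta_{k-m_n+1},\dots,\theta_k$, and so is $x_{k+1}^r$. These functions do not depend on $k$. We have thus defined an $n$-anchored steady state with memory $m_n$.

Write $\ell_k^r$ for its stage cost, and let $E_L$ be the event that $[0,L)$ is a block. Decomposing according to the block that contains time $0$, and using stationarity, gives
$$J_r=\sum_{L=1}^n\sum_{j=0}^{L-1}\mathbb E\big[\ell_0^r\,\mathbf 1_{\{[-j,L-j)\text{ is a block}\}}\big]=\sum_{L=1}^n\mathbb E\Big[\mathbf 1_{E_L}\sum_{j=0}^{L-1}\ell_j^r\Big].$$
The same calculation with a constant cost gives $\sum_LL\,\mathrm P(E_L)=1$.

By Lemma 12(ii), $E_L\in\mathfrak F_0$, so selecting the block does not bias the future modes. On $E_L$, the conditional expectation of the inner sum given $\mathfrak F_0$ is
$$V_L^0(b_{\theta_{-1}},\theta_0)\le L\ell^\star+\Delta_n.$$
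Hence $J_r\le\ell^\star+\Delta_n\mathrm P(0\in M)\le\ell^\star+2\Delta_n/n$. If this steady state costs more than $\ell_\infty$, replace it by staying at base. ∎

The construction uses at most $n\nu^2$ offline solutions of (2) with horizon at most $n$. Their scenario trees can be exponentially large in $n$. The online tree depends only on $N$.

### 3.4 Near-optimality with mean square stability

**Theorem 14 (Main result).** Let Assumptions 1 and 2 hold, and let $n,N\ge1$. Consider problem (4) with the steady state of Theorem 13 and the penalty (10).

i. Let $\varepsilon\ge8\ell_\infty$. The scheme is recursively feasible on $X_N$, which includes every initial condition in $X_N^0$ with any initial buffer. It is exponentially MS stable with $T_0=\lceil8B/\varepsilon\rceil$. From every point of $X_N$, its average cost converges almost surely to the same constant $J$, and
$$J\le\min\{\ell_\infty,\ \ell^\star+2\Delta_n/n\},\qquad\text{where }\Delta_n/n\to0.$$

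ii. If Assumption 10 also holds, the same conclusions are valid for every positive $\varepsilon\ge16\Delta/n$, with $T_0=\lceil8(B+C)/\varepsilon\rceil$. In this case $\ell^\star$ is the infimum of the expected long-run average cost over all feasible policies, and
$$\ell^\star\le J\le\ell^\star+2\Delta/n.$$

For fixed $N$ and $\varepsilon$, both the memory $m_n$ and the time constant $T_0$ are $O(n)$.

*Proof.* Feasibility is Proposition 4. For (i), apply Theorem 9 with $\underline J=C_0=0$, using $J_r\le\ell_\infty$.

For (ii), Proposition 11(ii) gives (11) with $\underline J=\ell^\star$ and $C_0=C$. Theorem 13 gives $8(J_r-\ell^\star)\le16\Delta/n\le\varepsilon$, so Theorem 9 applies again.

In both cases the upper bound on $J$ comes from Theorem 13. In (ii), Proposition 11(ii) bounds the expected average cost of every feasible policy below by $\ell^\star$, so $J\ge\ell^\star$ by bounded convergence. Conversely, from any point of $Z$ one can go to base, wait for the steady state and follow it, at average cost at most $\ell^\star+2\Delta/n$ for any $n$. Finally, $B=O(n)$ for fixed $N$ and $\varepsilon$. ∎

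The exact convergence above uses the discontinuity of (10). For the continuous penalty $\sigma(e)=\varepsilon\min\{1,\|e\|^2/D^2\}$, under Assumption 10, inequality (8) and Proposition 11(ii) give the weaker estimate
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|x_k-\xi(w_k)\|^2\le\frac{2\Delta D^2}{\varepsilon n}.$$

If only performance matters, neither a penalty nor a buffer is needed. It suffices to change the terminal points in the scheme of Sopasakis et al.

**Corollary 15.** Let Assumptions 1 and 2 hold, let $N\ge m_n$, and let $\xi$ be as in Theorem 13. In (2) with $L=N$, replace the terminal constraint by
$$x_N=\xi(\theta_{N-m_n},\dots,\theta_{N-1}).$$
The resulting static feedback $\kappa_N(x,\theta)$ is recursively feasible on a domain containing $X^0_{N-n}$, and almost surely
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell_k\le\min\{\ell_\infty,\ \ell^\star+2\Delta_n/n\}.$$
Under Assumption 10, the largest permitted $n$ gives a loss of at most $(4+o(1))\Delta/N$ as $N\to\infty$.

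*Proof.* This is (4) with $\sigma=0$ and $X^f(w)=\{\xi(w)\}$. Since $N\ge m_n$, the problem depends on $w$ only through the current mode. The smaller terminal set is invariant under $\kappa_f$ and satisfies (7). Recursive feasibility, Lemma 5 and Theorem 6 therefore hold with the same proofs.

From $X^0_{N-n}$ one can reach base at time $N-n$, wait at most $n-1$ steps for the steady state, and then follow it. Finally, the largest $n$ with $m_n\le N$ is $N/2-O(\log N)$. ∎

## 4. Limits of Performance and Stability

### 4.1 An example without strict dissipativity

Let the modes be i.i.d. and uniform on $\{1,2\}$, and let
$$x_{k+1}=u_k,\qquad Y_i=[0,1]^2,\qquad \ell(x,u,i)=1-(x-u)^2. \tag{12}$$
Every equilibrium costs $1$. We take $b_i=0$, so $\ell_\infty=1$. Alternating between $0$ and $1$ costs nothing, so $\ell^\star=0$ and $\Delta_n=1$. Assumptions 1, 2 and 10 hold, with $K=C=1$.

The two alternating trajectories have zero cost and remain at distance one. Strict dissipativity in the MS distance, with a storage function bounded below, would force both to approach the same process, as one sees by summing the dissipation inequality. It therefore fails here.

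For $y,y'\in[0,1]$ we have $|y+y'-1|\le1-|y-y'|\le1-(y-y')^2$. With $z_k=x_k-\frac12$, this reads $|z_{k+1}+z_k|\le\ell_k$. Consequently
$$|z_T-(-1)^Tz_0|\le\sum_{k<T}\ell_k. \tag{13}$$

**Proposition 16.** For (12) and every horizon $N$, the scheme (2) has a selection of minimizers whose closed loop from $x_0=0$ has average cost $1$. The controller of Theorem 14 has average cost at most $2/n$, for every horizon and every selection.

*Proof.* For odd $N$, (13) gives $V_N^0(0,i)\ge1$. Waiting once and then alternating attains this value, so the controller may remain at $0$ forever.

For even $N$, alternation is optimal from $0$ and moves the state to $1$. There (13) gives $V_N^0(1,i)\ge1$, which is again attained by waiting once and then alternating. The controller may thus remain at $1$ forever. The last claim is Theorem 14. ∎

This postponement effect is familiar from deterministic EMPC (Müller and Grüne, 2016).

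### 4.2 Lower bounds

A general time-invariant controller gives a closed loop $s_{k+1}=F(s_k,\theta_k)$ on some invariant set $S$. Here $s_k$ contains the plant state $x_k=x(s_k)$ and all internal variables of the controller. We put no restriction on $S$.

We call $T$ a *settling time* for (12) if $\mathbb E|x_T-x_T'|^2\le1/4$ for any two initial conditions in $S$ driven by the same modes. As in Definition 7, the internal variables may start from different values.

**Theorem 17.** For system (12):

i. every steady state with memory $m$ has $J_r\ge1/(m+2)$;

ii. every feasible time-invariant controller with settling time $T$ satisfies, from every initial condition,
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{k<t}\ell_k\ge\frac1{4T+2}.$$

*Proof.* (i) We average over periodic words, as Kille et al. (2024) do for sampling schemes. Let $L\in\{m+1,m+2\}$ be odd. Draw $L$ independent uniform modes and repeat them periodically. Any $m+1$ consecutive modes have their usual law, so the expected cost of the steady state over one period is $LJ_r$.

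The trajectory $x^r$ is $L$-periodic. The cyclic sum $\sum_k(x_{k+1}-x_k)^2$ is convex on $[0,1]^L$, so it is maximal at a vertex. At a vertex it counts the changes around a cycle, which is an even number and hence at most $L-1$. Every period therefore costs at least $1$, and $J_r\ge1/L$.

(ii) Let $\gamma(s)$ be the expected cost of the first $T$ steps from $s$. Apply (13) to two trajectories and use $\mathbb E|x_T-x_T'|\le1/2$. This gives
$$|x(s)-x(s')|\le\tfrac12+\gamma(s)+\gamma(s')\qquad\text{for all }s,s'\in S.$$
Take for $s$ and $s'$ two consecutive states of one trajectory. Then
$$1-\ell_k\le|x_{k+1}-x_k|\le\tfrac12+\gamma(s_k)+\gamma(s_{k+1}).$$
Since the modes are independent, $\mathbb E\gamma(s_k)=\sum_{j=k}^{k+T-1}\mathbb E\ell_j$. Summing over $k<t$ yields
$$\frac t2\le(2T+1)\sum_{j<t+T}\mathbb E\ell_j.$$
Divide by $t+T$ and let $t\to\infty$. ∎

Part (i) matches the order of Theorem 13. For part (ii), consider the controller of Theorem 14 with fixed $N$ and $\varepsilon=8$. Any two buffers agree from time $m_n$ on, so by Lemma 8 it has settling time $T=m_n+2T_0=O(n)$. Its loss is at most $2/n=O(1/T)$, which matches the lower bound up to a constant factor.

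The assumption $\nu\ge2$ cannot be dropped. With one mode, a trajectory of a time-invariant closed loop, shifted by one step, is again a trajectory. If all trajectories approach each other, then $x_{k+1}-x_k\to0$. In (12) the average cost is then $1$, although $\ell^\star=0$.

## 5. Conclusions

For Markovian switching systems with at least two modes, compact constraints, bounded cost and the controllability property of Sopasakis et al., we constructed an EMPC law that is exponentially MS stable and has average cost at most $\ell^\star$ plus any prescribed tolerance (Theorem 14). Neither dissipativity nor a common equilibrium is required. Under uniform reachability, $\ell^\star$ is the optimal average cost, and both the loss and the stabilizing penalty can be of order $1/m$ for memory $m$. Theorem 17 shows that the steady-state rate and, for a fixed horizon and penalty, the trade-off with settling time have the best worst-case order. The price is an offline computation that can grow exponentially with $m$, together with a discontinuous online cost that must be minimized globally.
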